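# THE CURSE OF DIMENSIONALITY FOR THE EXTENDED RITZ METHOD IN LINEAR-QUADRATIC-GAUSSIAN TEAM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate optimization of team problems with linear observations, quadratic cost, and Gaussian noise is investigated. Teams with eight decision makers and data of polynomial size are constructed on which the extended Ritz method needs exponentially many basis functions, even to come within a polynomially large factor of the optimal cost. The bound is unconditional and holds for ridge, radial, and tensor-product units with arbitrary weights and profiles. Approximating the optimal cost of such teams within a fixed power of their size is shown to be NEXP-complete. Near-optimal strategies computable by circuits of polynomial size and arbitrary depth are proved to exist for all such teams if and only if NEXP ⊆ P/poly.

**Key words.** functional optimization, (extended) Ritz method, curse of dimensionality, team theory, decentralized LQG control, computational complexity

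**AMS subject classifications.** 93E20, 93A14, 41A25, 41A63, 68Q17

## 1. Introduction

In communication networks and other large-scale systems, several decision makers act on different information to minimize a common cost. Dynamic programming does not apply to such *team problems* in general, so their solutions have to be approximated. The *extended Ritz method* [27] searches among linear combinations of $n$ functions with adjustable inner parameters, such as neural-network units. It has given good numerical results for Witsenhausen's problem [2] and for decentralized routing [3]. These results suggest that a moderate degree $n$ may suffice even when the strategies have many variables.

Kůrková and Sanguineti [16] gave the method a theoretical foundation. Their error estimates are governed by $1/\sqrt n$ times a variation norm of the optimal solution. They exclude the curse of dimensionality when that norm grows moderately with the number of variables. This is a condition on the unknown solution, and one would like to deduce it from the data. Estimates in this direction were obtained in [11] for static teams under smoothness and convexity assumptions.

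The natural test case is the class with the simplest data, the linear-quadratic-Gaussian (LQG) teams. Static and partially nested LQG teams have linear optimal strategies [22, 14]. In general they do not [25], and linear strategies can lose an unbounded factor [18]. For Witsenhausen's example, simple nonlinear strategies are optimal within a constant factor [12]. Recent work determines when its solution is linear [17] and shows that otherwise the solution has no closed form [28]. None of these results prevents small networks from being nearly optimal.

The known intractability results concern discrete problems. A discrete analogue of Witsenhausen's problem is NP-complete [20] and hard to approximate [19], and decentralized control of finite Markov processes is NEXP-complete [5]. Those reductions encode an instance in probability or cost tables, which an LQG team does not have. To our knowledge, no corresponding result was available for LQG teams with unrestricted strategies.

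We show that LQG teams with eight decision makers are intractable in three senses.

- There are teams of size polynomial in $d$ and $k$ whose optimal cost is at most $1/k$, while cost at most $1$ requires degree $n\ge 2^{d/8}/(dk)^C$. Here $d$ is the number of variables of the first strategy (Theorem 5.2).
- Approximating the optimal cost within a fixed power of the size of the team is NEXP-complete. Hence no polynomial-time algorithm for it exists (Theorem 6.1).
- Circuits of polynomial size and arbitrary depth give near-optimal strategies for all LQG teams exactly when NEXP ⊆ P/poly (Theorem 7.1).

In the teams that we construct, only one action is ever observed, and by only one decision maker. Without that link they would be static and could be solved by linear algebra.

The proofs rest on a simulation of Boolean constraints by quadratic costs, which adapts several known ideas. Linearity is enforced through Pexider's functional equation. A polynomial equation is enforced through a decoding requirement, as in network coding [8]. Random bits come from the zigzag minimizing sequences of the calculus of variations [26]. The bound on the degree combines the inner-product argument for threshold circuits [13] with an orthogonal expansion, in the spirit of the depth separations [7, 9].

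The paper is organized as follows. Section 2 collects notation and known results, and Section 3 describes team problems and their approximate solution. Section 4 contains the simulation theorem. Section 5 derives the lower bound for the extended Ritz method. Sections 6 and 7 apply the simulation to arbitrary algorithms and to circuits of arbitrary depth. Section 8 is a short discussion. Two auxiliary results are proved in the Appendix.

## 2. Preliminaries

By $|\cdot|$ we denote the Euclidean norm of a vector and the Frobenius norm of a matrix. The coordinatewise product is $\odot$, the vector of ones is $\mathbf 1$, and $\operatorname{sign}0=1$. For a random vector or matrix $X$ we write
$$\|X\|=(\mathbb E|X|^2)^{1/2},\qquad \operatorname{dist}(X\mid Z)=\|X-\mathbb E[X\mid Z]\|.$$
Thus $\operatorname{dist}(X\mid Z)$ is the distance of $X$ from the functions of $Z$. The letter $C$ denotes absolute constants.

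The $\mathcal L_2$-space of the standard Gaussian measure is the orthogonal sum of the spaces $\mathcal H_i$ spanned by the Hermite polynomials of total degree $i$. The operator $T_\varrho$ multiplies $\mathcal H_i$ by $\varrho^i$.

**PROPOSITION 2.1.** *Let $\zeta,\eta$ be independent standard Gaussian vectors, $c,s>0$, $c^2+s^2=1$, and $x=c\zeta+s\eta$. For a vector-valued $f$ with $\|f\|=\|f(x)\|<\infty$, set*
$$\bar f(\zeta)=\mathbb E[f(x)\mid\zeta],\qquad J(\zeta)=s^{-1}\mathbb E[f(x)\eta^T\mid\zeta].$$
*Then the following hold:*

*(i) $\bar f=T_cf$, the Jacobian of $\bar f$ is $cJ$, and $\mathbb E[f(\zeta)\mid x]=T_cf(x)$. The projections onto the spaces $\mathcal H_i$ commute with orthogonal changes of variables. For every matrix $H$, they take functions of $Hx$ to functions of $Hx$.*

*(ii) For smooth scalar $f$, $\operatorname{dist}(f(x)\mid Hx)\le\|\Pi\nabla f(x)\|$, where $\Pi$ is the orthogonal projection onto $\ker H$.*

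*(iii) If $f$ is a polynomial of degree at most $K$, then*
$$\|f(x)-\bar f(\zeta)\|\le s\sqrt K\|f\|,\qquad\|J\|\le\sqrt K\|f\|,\qquad\|f(x)-\bar f(\zeta)-sJ\eta\|\le s^2K\|f\|.$$

*(iv) Let $o$ be a centered Gaussian vector with covariance at least $I$, and $\nu$ an independent standard Gaussian vector. If $f$ is a polynomial of degree at most $K$ and $\Gamma>0$, then $\operatorname{dist}(f(o)\mid\Gamma o+\nu)\le\sqrt K\|f(o)\|/\Gamma$.*

*(v) The total variation distance between $N(v,h^2I)$ and $N(v',h^2I)$ is at most $|v-v'|/h$.*

*Proof.* Items (i) and (v) are standard, and (ii) is the Gaussian Poincaré inequality along $\ker H$; see [6].

(iii) For $f\in\mathcal H_i$, the part of $f(c\zeta+s\eta)$ of Hermite degree $j$ in $\eta$ has squared norm $\binom ij s^{2j}c^{2(i-j)}\|f\|^2$. These binomial weights sum to at most $is^2$ over $j\ge1$, and to at most $i^2s^4$ over $j\ge2$. The parts with $j=0$ and $j=1$ are $\bar f$ and $sJ\eta$. Parts belonging to different $i$ are orthogonal.

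(iv) Add independent noise to $\nu$ so that its covariance becomes that of $o$. This can only increase the distance. After a linear change of variables, the first estimate in (iii) applies with $s\le1/\Gamma$. □

We also use results from complexity theory. NEXP is nondeterministic time $2^{\mathrm{poly}}$, and P/poly is the class of languages with Boolean circuits of polynomial size. MA is the class of languages with proofs of polynomial length that can be checked in randomized polynomial time.

In a *two-prover game*, a uniformly random string $r$ determines questions $x_1(r),x_2(r)$. Two functions $\pi_1,\pi_2$ win if a predicate $V(r,\pi_1(x_1(r)),\pi_2(x_2(r)))$ holds. The *value* of the game is the largest probability of winning.

**THEOREM 2.2.** *(i)* [1, 10] *For every $\mathcal L\in\mathrm{NEXP}$, one can compute from a word $w$, in polynomial time, circuits $x_1,x_2,V$ defining a game. Its value is $1$ if $w\in\mathcal L$ and at most $1/2$ otherwise.*

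*(ii)* [15] *$\mathrm{NEXP}\subseteq\mathrm{P/poly}$ if and only if $\mathrm{NEXP}=\mathrm{MA}$.*

*(iii)* [15, 24] *Suppose that $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, and fix a verifier running in time $2^{\mathrm{poly}(|w|)}$. Then every input $w$ that has an accepted witness has one that is the truth table of a circuit of size $\mathrm{poly}(|w|)$.*

## 3. Team problems and the extended Ritz method

Let $\omega,\nu_1,\dots,\nu_N$ be independent standard Gaussian vectors. In an *LQG team*, the decision maker $\mathrm{DM}_i$ observes $y_i$ and takes the action $u_i$, where
$$y_i=F_i\omega+\sum_{j<i}D_{ij}u_j+\nu_i,\qquad u_i=\gamma_i(y_i).$$
A *strategy* $\gamma=(\gamma_1,\dots,\gamma_N)$ consists of arbitrary Borel maps. Its cost is
$$\Phi(\gamma)=\mathbb E\,Q(\omega,u),$$
where $Q$ is a quadratic form bounded from below by a positive multiple of $|u|^2$. We write $\Phi^o=\inf_\gamma\Phi(\gamma)$. Every observation carries its own noise and every action is penalized, so our lower bounds do not rely on singular problems.

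All data are rational. The *size* of a team is the least integer $S\ge2$ with three properties: the total dimension of $(\omega,y,u)$ is at most $S$, all numerators and denominators of matrix entries have modulus at most $S$, and $Q(\omega,u)\ge|u|^2/S$. When a team is the input of an algorithm, $S$ is written in unary.

For a set $G$ of functions, $\operatorname{span}_nG$ is the set of linear combinations of at most $n$ of its elements. The extended Ritz method of *degree* $n$ minimizes $\Phi$ over the strategies whose scalar components lie in $\operatorname{span}_nG$.

To cover the usual bases at once, let $G_d$ consist of all Borel functions on $\mathbb R^d$ of at most exponential growth that have one of the forms
$$\varphi(w\cdot y),\qquad\varphi(|y-w|),\qquad\prod_{j=1}^d\varphi_j(y_j).$$
The vector $w$ and the profiles $\varphi,\varphi_j$ are arbitrary and may change from one unit to the next. Thus $G_d$ contains perceptrons, sinusoids with free frequencies, radial units with free centers and widths, monomials, and tensor-product splines with free nodes. It is invariant under translations and dilations of $y$.

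## 4. Simulation of Boolean systems by Gaussian teams

A *Boolean system* $\mathcal B$ consists of:

- integers $1\le\rho\le m$;
- sets $I_1,\dots,I_m\subseteq\{1,\dots,\rho\}$, with $I_j=\{j\}$ for $j\le\rho$;
- a system $A\theta=e$ of at most $m$ equations in $\theta\in\{\pm1\}^m$, with integer data of modulus at most $2$.

An *assignment* is a map $f:\{\pm1\}^\rho\to\{\pm1\}^m$ such that $f_j(r)=r_j$ for $j\le\rho$ and each $f_j$ depends only on the *coins* $r_i$, $i\in I_j$. Its *defect* is the fraction of strings $r$ with $Af(r)\ne e$. The system is *satisfiable* if some assignment has defect zero. This is a form of the dependency-quantified formulas of [21].

Let $+1$ stand for "true". The equation
$$\theta_1+\theta_2-2\theta_3-\theta_4=1\tag{4.1}$$
holds exactly when $\theta_3$ is the conjunction and $\theta_4$ the exclusive or of $\theta_1$ and $\theta_2$. The equation $\theta_1+\theta_2=0$ expresses negation. Hence any condition checked by a circuit can be imposed by adding the wires as variables with $I_j=\{1,\dots,\rho\}$.

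Given $\mathcal B$ and an integer $k\ge10$, we construct a team $\mathcal T(\mathcal B,k)$. In this section, $X\lesssim Y$ means $X\le(2m)^CY$. The parameters
$$1/M,\quad\varepsilon,\quad h,\quad\tau,\quad\mu,\quad1/K,\quad s_0,\quad1/\Gamma\tag{4.2}$$
are of the form $(mk)^{-j}$. Each exponent $j$ is an absolute integer, chosen sufficiently large compared with the preceding ones. We put $s=2s_0/(1+s_0^2)$ and $c=(1-s_0^2)/(1+s_0^2)$.

**The first decision maker.** Apart from noise, $\mathrm{DM}_1$ observes a standard Gaussian vector $x$ and takes an action $u_1$, partitioned as
$$x=(q,\xi,\xi')\in\mathbb R^\rho\times\mathbb R\times\mathbb R^m,\qquad u_1=(a,b,t,t')\in\mathbb R^m\times\mathbb R^m\times\mathbb R^\rho\times\mathbb R^\rho.$$
We want its action to satisfy the following *requirements* for all $j$:
$$\begin{aligned}
&a_j\text{ is a function of }(q_{I_j},\xi), &&b_j\text{ is a function of }(q,\xi'_j),\\
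&a_j+b_j\text{ is a function of }(q,\xi+\xi'_j),\\
&t_j\text{ is a function of }q_j+\tau\xi, &&t'_j\text{ is a function of }q_j.
\end{aligned}\tag{4.3}$$

The first three requirements force $a$ and $b$ to be affine in $\xi$ and $\xi'$, with common slopes $\alpha_j(q)$. The last decision maker will see $\alpha_j\xi+\xi'_j$ and will have to produce $\xi+\alpha_j\xi'_j$. This is possible only if $\alpha_j=\pm1$. Finally, for $j\le\rho$ the slope $\alpha_j$ will have to be the derivative of a very small function $t_j$. It must then take both signs about equally often, so it acts as a fair coin.

Write the $l$th requirement as "$\lambda_lu_1$ is a function of $H_lx$", where $\lambda_l$ is a row vector. The rows of each $H_l$ are orthogonal and have lengths in $[1,\sqrt2]$. Stack the $\lambda_l$ into a matrix $\Lambda$, and the $H_l$ into a matrix $H$ with $L$ rows. Let $P_{li}=1$ if the $i$th row of $H$ comes from $H_l$, and $P_{li}=0$ otherwise. Set $D=\operatorname{diag}(1,\dots,L)$.

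**The team.** Let $\omega=(\zeta,\eta_0,\eta_1,\eta_2,z)$, where $x=c\zeta+s\eta_0$, $\eta_1,\eta_2\in\mathbb R^L$, and $z\in\mathbb R^m$. The observations are $y_i=\Gamma o_i+\nu_i$, with
$$\begin{aligned}
o_1&=x, & o_2&=\zeta,\\
o_3&=(\zeta,\eta_1), & o_4&=(\zeta,\eta_2),\\
o_5&=(\zeta,\eta_1+\eta_2), & o_6&=(\zeta,\eta_1+D\eta_2),\\
o_7&=(\zeta,H\eta_0+\eta_1), & o_8&=(q,\;a+\xi'+hz).
\end{aligned}$$
Define the residuals
$$\begin{aligned}
R_1&=\big(Aa-e\xi,\ \ \tau^{-1}(t-t')-(a_1,\dots,a_\rho),\ \ t\big),\\
R_2&=\big(u_2-u_1,\ \ u_5-u_3-u_4,\ \ u_6-u_3-Du_4,\ \ u_7-s^{-1}\Lambda u_1-Pu_3\big),\\
R_3&=u_8-\xi\mathbf 1-b,
\end{aligned}$$
and the cost
$$Q=M^{-2}|a|^2+\varepsilon^{-2}|R_1|^2+\mu^{-2}|R_2|^2+\varepsilon^{-2}|R_3|^2+\Gamma^{-1}|u|^2.\tag{4.4}$$

In the next two lemmas, each $u_i$ is a function of $o_i$ alone, and $\mathbb EQ\le1$. The first lemma shows that six decision makers enforce all the requirements, however many there are.

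**LEMMA 4.1.** *For every $l$, $\operatorname{dist}(\lambda_lu_1\mid H_lx)\lesssim\mu$. Moreover, $\|u_1-T_{c^2}u_1\|\le\mu$.*

*Proof.* Let $\bar u=\mathbb E[u_1\mid\zeta]$. Since $\|R_2\|\le\mu$, we have $\|u_1-\bar u\|\le\|u_1-u_2\|\le\mu$. Conditioning on $x$ gives the second statement. Now set
$$J=s^{-1}\mathbb E[u_1\eta_0^T\mid\zeta],\qquad B=\mathbb E[u_3\eta_1^T\mid\zeta],\qquad B'=\mathbb E[u_4\eta_2^T\mid\zeta].$$

The vectors $\eta_1-\eta_2$, $D\eta_1-\eta_2$, and $\eta_0-H^T\eta_1$ are independent of $o_5$, $o_6$, and $o_7$, respectively. Multiply the last three components of $R_2$ by the transposes of these vectors and condition on $\zeta$. The terms with $u_5,u_6,u_7$ vanish, and the Cauchy–Schwarz inequality gives
$$\|B-B'\|+\|BD-DB'\|+\|\Lambda J-PBH\|\lesssim\mu.$$

Hence $\|BD-DB\|\lesssim\mu$. As $(BD-DB)_{ij}=(j-i)B_{ij}$, the diagonal part $B_0$ of $B$ satisfies $\|B-B_0\|\lesssim\mu$. Therefore $\|\Lambda J-PB_0H\|\lesssim\mu$.

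The $l$th row of $PB_0H$ lies in the row space of $H_l$. By Proposition 2.1 (i) and (ii), $\operatorname{dist}(\lambda_l\bar u\mid H_l\zeta)\lesssim\mu$. So $\lambda_lu_1$ is within $\lesssim\mu$ of a function of $H_l\zeta$. Conditioning on $x$ leaves $u_1$ unchanged and turns that function into a function of $H_lx$. □

**LEMMA 4.2.** *There exist square-integrable $\bar a(q),\alpha(q)\in\mathbb R^m$, with $\alpha_j$ depending only on $q_{I_j}$, such that for $\theta=\operatorname{sign}\alpha$ each of the quantities*
$$\|a-\bar a-\alpha\xi\|,\qquad\mathbb E|\alpha-\theta|,\qquad\mathbb P(A\theta\ne e),\qquad\sum_{j\le\rho}|\mathbb E\theta_j|\tag{4.5}$$
*is at most $1/k$.*

*Proof. Step 1: the actions are nearly affine.* Expand in normalized Hermite polynomials $\psi_i$:
$$\mathbb E[a_j\mid q_{I_j},\xi]=\sum_i\alpha_{ji}(q_{I_j})\psi_i(\xi),\qquad\mathbb E[b_j\mid q,\xi'_j]=\sum_i\beta_{ji}(q)\psi_i(\xi'_j).$$
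By Lemma 4.1, the sum of these two functions is within $\lesssim\mu$ of the functions of $(q,\xi+\xi'_j)$. By Proposition 2.1 (i), the square of that distance equals
$$\sum_{i\ge1}\mathbb E\big[\alpha_{ji}^2+\beta_{ji}^2-2^{-i}(\alpha_{ji}+\beta_{ji})^2\big]\ \ge\ \tfrac12\mathbb E(\alpha_{j1}-\beta_{j1})^2+\tfrac12\sum_{i\ge2}\mathbb E(\alpha_{ji}^2+\beta_{ji}^2).$$
Put $\alpha_j=\alpha_{j1}$, $\bar a_j=\alpha_{j0}$, $\bar b_j=\beta_{j0}$, and
$$a^\circ=\bar a+\alpha\xi,\qquad b^\circ=\bar b+\alpha\odot\xi'.$$
Then $\|a-a^\circ\|+\|b-b^\circ\|\lesssim\mu$. Also $\|\alpha\|\le\|a\|\le M$.

*Step 2: the slopes are nearly $\pm1$.* Let $u_8^\circ$ be the action that $\mathrm{DM}_8$ takes on the input $(q,a^\circ+\xi'+hz)$. Apply Proposition 2.1 (v) conditionally on $x$, and use $\|R_3\|\le\varepsilon$. This gives
$$\mathbb E\min(1,|u_8^\circ-\xi\mathbf 1-b^\circ|)\lesssim\varepsilon+\mu/h\lesssim\varepsilon.\tag{4.6}$$

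Let $w=\alpha\xi+\xi'$. Then $u_8^\circ$ is a function of $(q,w,z)$, while
$$\xi+b_j^\circ=(1-\alpha_j^2)\xi+\alpha_jw_j+\bar b_j.$$
Given $(q,w,z)$, the variable $\xi$ is Gaussian with variance $(1+|\alpha|^2)^{-1}$.

Set $\Delta=\max_j\big||\alpha_j|-1\big|$. Then $1+|\alpha|^2\le(m+1)(1+\Delta)^2$, and a maximizing index $j$ satisfies $|1-\alpha_j^2|\ge\Delta(1+\Delta)/2$. For that index, $\xi+b_j^\circ$ has conditional standard deviation at least $\Delta/(2\sqrt{m+1})$.

A Gaussian variable $X$ with any mean and standard deviation $\sigma$ satisfies $\mathbb P(|X|\ge\sigma/2)\ge1/2$. Hence (4.6) implies $\mathbb E\min(1,\Delta)\lesssim\varepsilon$, and
$$\mathbb E|\alpha-\theta|\lesssim\mathbb E\Delta\le\mathbb E\min(1,\Delta)+\|\Delta\|\,\mathbb P(\Delta>1)^{1/2}\lesssim M\sqrt\varepsilon.\tag{4.7}$$

*Step 3: the equations nearly always hold.* We have $\|A\alpha-e\|\le\|Aa^\circ-e\xi\|\lesssim\varepsilon$. Since $A\theta-e$ has integer entries, (4.7) gives
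$$\mathbb P(A\theta\ne e)\le\mathbb E|A\theta-e|\lesssim M\sqrt\varepsilon.$$

*Step 4: the coins are nearly fair.* Let $j\le\rho$. The variable $\xi-\tau q_j$ is independent of $q_j+\tau\xi$, and $\xi$ is independent of $q_j$. By Lemma 4.1,
$$|\mathbb E[t_j(\xi-\tau q_j)]|+|\mathbb E[t'_j\xi]|\lesssim\mu.$$
Using $\|R_1\|\le\varepsilon$ twice, we get
$$|\mathbb E\alpha_j|=|\mathbb E[a_j\xi]|\le\varepsilon+\tau^{-1}|\mathbb E[(t_j-t'_j)\xi]|\lesssim\varepsilon+\|t_j\|+\mu/\tau\lesssim\varepsilon.$$
By (4.7), $|\mathbb E\theta_j|\lesssim M\sqrt\varepsilon$. The choice of the parameters (4.2) completes the proof. □

**THEOREM 4.3.** *There is an absolute constant $C_0$ such that $\mathcal T(\mathcal B,k)$ has size at most $(mk)^{C_0}$ and can be constructed in time polynomial in $m$ and $k$. The following hold:*

*(i) If $\mathcal B$ is satisfiable, then $\Phi^o\le1/k$.*

*(ii) If $\Phi(\gamma)\le1$, then there is a fixed vector $v$ such that the function $a(x)$ formed by the first $m$ components of $\gamma_1(\Gamma x+v)$ satisfies the conclusion of Lemma 4.2, as well as $\|a\|\le M$ and $\|a-T_{c^2}a\|\le1/k$.*

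*Proof.* The claims on size and time follow from (4.2). To prove (ii), fix values of $\nu_1,\dots,\nu_8$ for which the conditional cost is at most $1$, and apply Lemmas 4.1 and 4.2.

To prove (i), we first note an estimate. The density of $q_j$ modulo $h$ is at most $3/(2h)$, so $q_j$ lies within $\lambda$ of $h\mathbb Z$ with probability at most $3\lambda/h$. Take $\lambda=\sqrt{h\|Z\|}$ and use Markov's inequality. For every random variable $Z$ we obtain
$$\mathbb P(\text{a point of }h\mathbb Z\text{ lies between }q_j\text{ and }q_j+Z)\le4\sqrt{\|Z\|/h}.\tag{4.8}$$

*Step 1: an action satisfying the requirements.* Let $f$ be an assignment of defect zero. Put
$$\chi(v)=(-1)^{\lfloor v/h\rfloor},\qquad W(v)=\int_0^v\chi\in[0,h],\qquad\theta(q)=f(\chi(q_1),\dots,\chi(q_\rho)).$$
Define $u_1^*=(a^*,b^*,t^*,t'^*)$ by
$$a^*=\theta(q)\xi,\qquad b^*=\theta(q)\odot\xi',\qquad t_j^*=W(q_j+\tau\xi),\qquad t_j'^*=W(q_j).$$
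Then (4.3) holds, $\|u_1^*\|\lesssim1$, and $Aa^*=e\xi$.

The difference $\tau^{-1}(t_j^*-t_j'^*)-a_j^*$ has modulus at most $2|\xi|$. It vanishes outside the event in (4.8) with $Z=\tau\xi$. So for this action
$$\|R_1\|\lesssim h+(\tau/h)^{1/8}.\tag{4.9}$$

*Step 2: truncation.* Let $u_1$ be the orthogonal projection of $u_1^*$ onto the polynomials in $x$ of degree at most $K$. It satisfies (4.3) by Proposition 2.1 (i). It satisfies (4.9) because its residual $R_1$ is the projection of the previous one.

Let $\tilde q$ be a copy of $q$ with correlation $\varrho=1-1/K$, and let $\theta^{(i)}$ be the component of $\theta$ in $\mathcal H_i$. By (4.8),
$$\sum_{i\ge K}\|\theta^{(i)}\|^2\le2\sum_i(1-\varrho^i)\|\theta^{(i)}\|^2=\|\theta(q)-\theta(\tilde q)\|^2\lesssim(h^2K)^{-1/4}.$$
Therefore $\|a-a^*\|+\|b-b^*\|\lesssim(h^2K)^{-1/8}$.

*Step 3: the next six actions.* Define $\bar u$ and $J$ as in the proof of Lemma 4.1. Since $\lambda_l\bar u$ is a function of $H_l\zeta$, the row $\lambda_lJ$ lies in the row space of $H_l$. Hence $\Lambda J=P\operatorname{diag}(\beta)H$ for a polynomial vector $\beta(\zeta)$ with $\|\beta\|\lesssim\sqrt K$. Set
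$$\begin{gathered}
u_2=\bar u,\qquad u_3=\beta\odot\eta_1,\qquad u_4=\beta\odot\eta_2,\\
u_5=\beta\odot(\eta_1+\eta_2),\qquad u_6=\beta\odot(\eta_1+D\eta_2),\\
u_7=s^{-1}\Lambda\bar u+P\big(\beta\odot(H\eta_0+\eta_1)\big).
\end{gathered}$$
Then $R_2=\big(\bar u-u_1,\,0,\,0,\,-s^{-1}\Lambda(u_1-\bar u-sJ\eta_0)\big)$. By Proposition 2.1 (iii), $\|R_2\|\lesssim sK$.

*Step 4: observation noise and the last action.* For $i\le7$, the action $u_i$ is a polynomial in $o_i$ of degree at most $K$ and norm $\lesssim K/s$. The covariance of $o_i$ is at least $I$. Replace $u_i$ by $\mathbb E[u_i\mid y_i]$. By Proposition 2.1 (iv), these actions and the residuals $R_1,R_2$ change in norm by $\lesssim\delta$, where $\delta=K^2/(s^2\Gamma)$.

Finally, write $y_8/\Gamma=(\hat q,\hat w)$ and let $u_8=\theta(\hat q)\odot\hat w$. For $w^*=a^*+\xi'$ we have $\theta(q)\odot w^*=\xi\mathbf 1+b^*$. Hence
$$R_3=\theta(\hat q)\odot(\hat w-w^*)+\big(\theta(\hat q)-\theta(q)\big)\odot w^*+(b^*-b).$$
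Since $\mathbb E|w^*|^4\lesssim1$, estimate (4.8) gives
$$\|R_3\|\lesssim h+(h^2K)^{-1/8}+\delta+(h\Gamma)^{-1/8}.$$
Also $\|a\|\lesssim1$ and $\Gamma^{-1}\|u\|^2\lesssim\delta$. By the order in which the parameters (4.2) are chosen, each of the five terms in (4.4) has expectation at most $1/(5k)$. □

## 5. Lower bounds for approximate optimization over variable-basis functions

Split a standard Gaussian vector in $\mathbb R^d$ as $x=(x',x'')$. A square-integrable $F(x',x'')$ is the kernel of an operator between the two Gaussian $\mathcal L_2$-spaces. Its Hilbert–Schmidt norm is $\|F\|$, and we denote its operator norm by $\|F\|_{op}$. The next lemma holds with no restriction on weights or profiles.

**LEMMA 5.1.** *For every $\phi\in\operatorname{span}_nG_d$ and $\varrho\in(0,1)$,*
$$|\mathbb E[F\,T_\varrho\phi]|\le\sqrt n\,(1-\varrho^2)^{-3/2}\,\|F\|_{op}\,\|\phi\|.$$

*Proof.* Let $\phi_{ij}$ be the component of $\phi$ of Hermite degree $i$ in $x'$ and $j$ in $x''$. We claim that for a single unit $\phi\in G_d$, the kernel $\phi_{ij}$ has rank at most $i+1$.

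For a product unit, the rank is at most one. For a ridge or radial unit with parameter $w=(w',w'')$, each function $\phi(\cdot,x'')$ is invariant under the orthogonal maps fixing $w'$. So is its component in $\mathcal H_i$. An element of $\mathcal H_i$ is determined by its leading homogeneous part. The invariant homogeneous polynomials of degree $i$ are spanned by $(w'\cdot x')^{i-2l}|x'|^{2l}$ for $0\le 2l\le i$. This proves the claim.

For $\phi\in\operatorname{span}_nG_d$, the trace norm of $\phi_{ij}$ is therefore at most $\sqrt{n(i+1)}\,\|\phi_{ij}\|$. Hence
$$|\mathbb E[F\,T_\varrho\phi]|\le\|F\|_{op}\sum_{i,j}\varrho^{i+j}\sqrt{n(i+1)}\,\|\phi_{ij}\|.$$
The statement follows from the Cauchy–Schwarz inequality, since $\sum_{i,j}(i+1)\varrho^{2(i+j)}=(1-\varrho^2)^{-3}$. □

**THEOREM 5.2.** *There is an absolute constant $C$ with the following property. For all integers $\ell\ge1$ and $k\ge10$, there is an explicit LQG team with eight decision makers and size at most $(\ell k)^C$, in which $\gamma_1$ has $d=8\ell-1$ variables and the following hold:*

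*(i) $\Phi^o\le1/k$.*

*(ii) If $\Phi(\gamma)\le1$ and the components of $\gamma_1$ lie in $\operatorname{span}_nG_d$, then*
$$n\ \ge\ \frac{2^{\ell}}{(\ell k)^C}.$$
*The maps $\gamma_2,\dots,\gamma_8$ may be arbitrary.*

*Proof.* Take $\rho=2\ell$ coins $r=(r',r'')$. Let $\mathrm{IP}(r',r'')\in\{\pm1\}$ be the exclusive or of the conjunctions $r'_i\wedge r''_i$. Using $2\ell-1$ equations (4.1), we obtain a satisfiable Boolean system with $m=6\ell-2$. In it, one variable $\theta_{j_0}$ is forced to equal $\mathrm{IP}(\theta_1,\dots,\theta_{2\ell})$. Theorem 4.3 gives the size bound and (i).

For (ii), take $a$ and $\theta$ from Theorem 4.3 (ii). Then $\phi=a_{j_0}$ lies in $\operatorname{span}_nG_d$. Write $q=(q',q'')$, and let $\theta'(q')$ and $\theta''(q'')$ be the two halves of $(\theta_1,\dots,\theta_{2\ell})$. Put
$$x'=(q',\xi,\xi'),\qquad x''=q'',\qquad F=\xi\,\mathrm{IP}(\theta',\theta'').$$
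The first three bounds in (4.5) give $\mathbb E[F\phi]\ge1-4/k$. Therefore
$$\mathbb E[F\,T_{c^2}\phi]\ge1-5/k\ge1/2.$$

The signs $\theta_1,\dots,\theta_{2\ell}$ are independent, because each depends on its own $q_j$. By the last bound in (4.5), each value of $\theta'$ or $\theta''$ has probability at most $2^{-\ell}\exp(1/k)\le2^{1-\ell}$. The $2^\ell\times2^\ell$ matrix $\mathrm{IP}$ has orthogonal rows, so its spectral norm is $2^{\ell/2}$. Consequently
$$\|F\|_{op}\le2^{\ell/2}\cdot2^{1-\ell}.$$

As $1-c^4\ge s^2$, Lemma 5.1 gives $1/2\le\sqrt n\,s^{-3}\,2^{1-\ell/2}M$. By (4.2), this is the stated bound. □

The failure is not a matter of fine accuracy. Below the degree in (ii), the cost exceeds the optimum by a factor of at least $k$, and $k$ may be any polynomial in $d$ while the size stays polynomial in $d$. Taking $k=10$ gives the following consequence.

**COROLLARY 5.3.** *There are no constants $C_1,C_2>0$ such that, for all LQG teams with eight decision makers and all $n$, the extended Ritz method of degree $n$ with the bases $G_d$ has error at most $S^{C_1}n^{-C_2}$.*

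## 6. Application to computational complexity

Theorem 4.3 also applies to algorithms that have no connection with the Ritz method. In this and the next section, $\kappa=1/(2C_0)$.

For a vector $y$, let $[y]_p$ be obtained by clipping each coordinate to $[-2^p,2^p]$ and rounding it down to a multiple of $2^{-p}$. A strategy is *$p$-digital* if each $\gamma_i(y)$ depends only on $[y]_p$ and satisfies $[\gamma_i(y)]_p=\gamma_i(y)$. Such a strategy is a finite table.

**THEOREM 6.1.** *(i) For LQG teams with eight decision makers, it is NEXP-hard to distinguish $\Phi^o\le S^{-\kappa}$ from $\Phi^o\ge1$.*

*(ii) For arbitrary LQG teams, rational $\lambda$, and $k$ written in unary, distinguishing $\Phi^o\le\lambda$ from $\Phi^o\ge\lambda+1/k$ is in NEXP.*

*Proof.* (i) Let $\mathcal L\in\mathrm{NEXP}$, and let $\mathcal B$ be the system that Proposition A.1 assigns to a word $w$. Form $\mathcal T(\mathcal B,k)$ with $k=784m^4$. Its size is at most $k^{2C_0}$. If $w\in\mathcal L$, then $\Phi^o\le1/k\le S^{-\kappa}$.

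Conversely, suppose that some strategy has cost at most $1$, and take $\theta$ from Theorem 4.3 (ii). For each $j\le\rho$, draw two numbers $q_j^{+}$ and $q_j^{-}$ from the law of $q_j$ conditioned on $\theta_j=+1$ and $\theta_j=-1$, all independently. Put
$$q^r=(q_1^{r_1},\dots,q_\rho^{r_\rho}),\qquad f(r)=\theta(q^r).$$
Then $f$ is an assignment. For uniformly random $r$, the law of $q^r$ is within total variation distance $\frac12\sum_{j\le\rho}|\mathbb E\theta_j|$ of the law of $q$. By (4.5), the expected defect of $f$ is at most $2/k<1/m$. Proposition A.1 now gives $w\in\mathcal L$.

(ii) Apply Proposition A.2 with $4k$ in place of $k$. Guess a $p$-digital strategy, compute its cost within $1/(4k)$, and accept if the result is at most $\lambda+1/(2k)$. □

By the deterministic time hierarchy theorem, there is thus a constant $\kappa'>0$ such that no deterministic algorithm running in time $2^{S^{\kappa'}}$ separates the two cases in (i). This conclusion requires no unproved hypothesis.

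## 7. Application to circuits of arbitrary depth

One may try to escape Theorem 5.2 by using deep networks or other architectures. Any scheme that evaluates a strategy with polynomially many bit operations, from polynomially many stored bits, is a Boolean circuit of polynomial size.

We say that a strategy has *complexity at most $n$* if it is $p$-digital for some $p\le n$ and its tables are computed by circuits of total size at most $n$. The next theorem concerns the existence of such strategies, regardless of the effort needed to find them.

**THEOREM 7.1.** *The following are equivalent:*

*(i) For some $C$, every LQG team has, for every $k\ge1$, a strategy of complexity at most $(Sk)^C$ and cost at most $\Phi^o+1/k$.*

*(ii) For some $C$, every LQG team with eight decision makers and $\Phi^o\le S^{-\kappa}$ has a strategy of complexity at most $S^C$ and cost at most $1$.*

*(iii) $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.*

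*Proof.* Since $S^{-\kappa}\le2^{-\kappa}<1$, (i) implies (ii).

Assume (ii). Let $w\in\mathcal L\in\mathrm{NEXP}$, and use the notation of the proof of Theorem 6.1 (i), with a strategy provided by (ii). Draw independent copies $(\xi,\xi')$ and $(\tilde\xi,\tilde\xi')$, and set
$$\hat\theta(q)=\operatorname{sign}\Big(\big(a(q,\xi,\xi')-a(q,\tilde\xi,\tilde\xi')\big)(\xi-\tilde\xi)\Big).$$
By (4.5), $\mathbb E|a-\bar a-\theta\xi|\le2/k$. Also $\mathbb P(|\xi-\tilde\xi|\le k^{-1/2})\le k^{-1/2}$. Markov's inequality gives $\mathbb P(\hat\theta\ne\theta)\le5k^{-1/2}$.

Let $\hat f(r)=\hat\theta(q^r)$. We can fix all the auxiliary random choices so that $\hat f(r)=f(r)$ and $Af(r)=e$ hold outside a fraction $7k^{-1/2}$ of the strings $r$. The map $\hat f$ evaluates $\gamma_1$ twice. Each input coordinate takes at most two values and depends on at most one coin, so its rounded values can be stored. Hence $\hat f$ has a circuit of polynomial size.

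For each $j>\rho$, fix the coins outside $I_j$ in $\hat f_j$ so that it differs from $f_j$ on a fraction at most $7k^{-1/2}$ of the strings. This yields an assignment computed by small circuits, with defect at most
$$7(m+1)k^{-1/2}\le1/(2m).$$
If $w\notin\mathcal L$, every assignment has defect at least $1/m$. A verifier can receive circuits that read only the permitted coins, and estimate the defect by sampling. So $\mathcal L\in\mathrm{MA}$, and Theorem 2.2 (ii) gives (iii).

Finally, assume (iii). Consider the verifier whose input is a team, $k$ in unary, and a multiple $\lambda$ of $1/(8k)$. Its witness is the table of a $p$-digital strategy, with $p$ given by Proposition A.2 for $8k$. It computes the cost within $1/(8k)$ and accepts if the result is at most $\lambda$.

The least accepted $\lambda$ is at most $\Phi^o+3/(8k)$. By Theorem 2.2 (iii), some table accepted for this $\lambda$ is computed by a circuit of size polynomial in $S$ and $k$. Its cost is at most $\Phi^o+1/(2k)$, which proves (i). □

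## 8. Discussion

The estimates of [16] show that the extended Ritz method is efficient when the optimal solution has a moderate variation norm. Theorem 5.2 shows that linear observations, a strictly convex quadratic cost, and nondegenerate Gaussian noise do not guarantee such efficiency. The difficulty comes from the information structure alone.

By Proposition A.2, the classical Ritz method with step functions reaches accuracy $1/k$ in dimension $2^{\mathrm{poly}(S,k)}$. In the worst case, both methods therefore need a number of basis functions exponential in a power of the size. By Theorem 7.1, deeper architectures of polynomial size do not remove the difficulty unless NEXP ⊆ P/poly.

These are worst-case results, and they do not conflict with the experiments in [2, 3, 27]. They show that a theoretical explanation of those experiments must use further properties of the particular problems. We have not tried to optimize the exponents or the number of decision makers. Our proofs do not settle the case of two decision makers, or that of coefficients bounded independently of the dimension.

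## Appendix A

Here we prove the two auxiliary results used in Sections 6 and 7. The first converts a two-prover game into a Boolean system. The masking of the questions is the instance-hiding method of Beaver and Feigenbaum [4].

**PROPOSITION A.1.** *For every $\mathcal L\in\mathrm{NEXP}$, one can compute from $w$ in polynomial time a Boolean system that is satisfiable if $w\in\mathcal L$, and all of whose assignments have defect at least $1/m$ if $w\notin\mathcal L$.*

*Proof.* Take the game of Theorem 2.2 (i), with questions and answers in $\{0,1\}^n$. Let $\mathbb F$ be the smallest field of characteristic two with more than $n+1$ elements. Identify $\mathbb F^n$ with $\{0,1\}^N$ so that addition is bitwise. Choose distinct nonzero $\lambda_0,\dots,\lambda_n\in\mathbb F$. Choose $c_0,\dots,c_n$ such that $g(0)=\sum_tc_tg(\lambda_t)$ for all polynomials $g$ of degree at most $n$.

The coins are $(r,v,v')$, where $r$ is the random string of the game and $v,v'\in\{0,1\}^N$. For $i=1,2$ and $t=0,\dots,n$, put $\beta^{it}(r)=\lambda_t^{-1}x_i(r)$. Introduce unknown $\mathbb F^n$-valued functions $F_0^{it},\dots,F_N^{it}$. The function $F_0^{it}$ may depend only on $v'$. For $j\ge1$, the function $F_j^{it}$ may depend only on $(r,v_{\le j},v'_{>j})$, where the subscripts refer to bits. Impose, through a circuit, the following conditions:

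(a) If $v'_j=v_j+\beta_j^{it}(r)$, then $F_j^{it}=F_{j-1}^{it}$.

(b) The vectors $a_i=\sum_tc_tF_N^{it}$ lie in $\{0,1\}^n$, and $V(r,a_1,a_2)$ holds.

Suppose that $\pi_1,\pi_2$ always win, and let $\hat\pi_i:\mathbb F^n\to\mathbb F^n$ be their multilinear extensions. Set
$$F_j^{it}=\hat\pi_i\Big(\lambda_t\big((v+\beta^{it}(r))_{\le j},\,v'_{>j}\big)\Big).$$
Then (a) holds. Moreover $F_N^{it}=\hat\pi_i(x_i(r)+\lambda_tv)$, so $a_i=\pi_i(x_i(r))$ and (b) holds.

Conversely, consider an assignment of defect $\delta$. Draw $(r,v)$ uniformly, and evaluate the functions with indices $(i,t)$ at $v'=v+\beta^{it}(r)$.

The event $F_j^{it}\ne F_{j-1}^{it}$ depends only on $(r,v_{\le j},v'_{\ge j})$. These variables have the same law as uniform coins conditioned on the hypothesis of (a), an event of probability $1/2$. So $F_j^{it}\ne F_{j-1}^{it}$ with probability at most $2\delta$. Condition (b) depends only on $(r,v)$ and fails with probability at most $\delta$.

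Therefore the answers
$$\sum_tc_tF_0^{it}\big(v+\lambda_t^{-1}x_i(r)\big),\qquad i=1,2,$$
win with probability at least $1-(4(n+1)N+1)\delta$. For fixed $v$, the $i$th answer depends only on $x_i(r)$. If $w\notin\mathcal L$, it follows that $\delta\ge1/(8(n+1)N+2)$. Adding unconstrained variables makes this at least $1/m$. □

The second result is a quantitative form, for LQG teams, of the near-optimality of quantized strategies studied in [23].

**PROPOSITION A.2.** *There is a polynomial $p=p(S,k)$ such that every LQG team of size $S$ has a $p$-digital strategy of cost at most $\Phi^o+1/k$. The cost of any $p$-digital strategy can be computed within $1/k$ in time $2^{\mathrm{poly}(S,k)}$.*

*Proof. Step 1: bounded actions.* Choose $\gamma$ with $\Phi(\gamma)\le\min(\Phi(0),\Phi^o+1/(3k))$. Then $\mathbb E|u|^2\le S\Phi(0)\le S^3$, and so
$$\sum_{l\ge1}4^l\,\mathbb P(|u|>2^l)\le2S^3.$$
For every $l_0$, some $U=2^l$ with $1\le l\le l_0$ therefore satisfies $U^2\,\mathbb P(|u|>U)\le2S^3/l_0$.

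Clip every component of $\gamma$ to $[-U,U]$. On the event $|u|\le U$, nothing changes. On its complement, the new value of $Q$ is at most $S^2(|\omega|^2+SU^2)$. The cost thus increases by at most $S^Cl_0^{-1/2}$. This is at most $1/(3k)$ for a polynomially large $l_0$.

*Step 2: rounding.* Let $p\ge l_0$. Each $\mathrm{DM}_i$ now forms $\tilde y_i$ by adding to $[y_i]_p$ independent variables uniform on $[0,2^{-p})$. It applies the clipped strategy to $\tilde y_i$ and rounds the result.

Couple this system with the one from Step 1, using the same $\omega$. We try successively to make each $\tilde y_i$ equal to the corresponding observation of the old system. As long as this has succeeded, earlier actions differ by at most $2^{-p}$ in each coordinate. The next observations are then conditionally Gaussian with unit covariance, and their means differ by at most $S^C2^{-p}$.

Replacing such a Gaussian vector by a uniform point of its grid cube changes its law by at most $S2^{-p}$ in total variation. By Markov's inequality, the observation is clipped with probability at most $S^CU2^{-p}$. So the coupling fails with probability at most $S^CU2^{-p}$.

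By the Cauchy–Schwarz inequality, the two costs differ by at most $S^CU^32^{-p/2}$. This is at most $1/(3k)$ for a polynomially large $p$. Fixing suitable values of the uniform variables gives the required $p$-digital strategy.

*Step 3: evaluation.* For a $p$-digital strategy, $\mathbb E[Q\mid\omega]$ is a sum over the $2^{\mathrm{poly}(S,k)}$ tuples of observation cells. Each term is a quadratic polynomial in $\omega$ times a product of Gaussian probabilities of intervals whose finite endpoints are affine in $\omega$. This function and its gradient are bounded by $2^{\mathrm{poly}(S,k)}(1+|\omega|^2)$. A Riemann sum with $2^{\mathrm{poly}(S,k)}$ nodes therefore evaluates its Gaussian integral within $1/k$. □
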